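# The Price of Being Tuning-Free in Estimating Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TIGER estimates a sparse precision matrix with a universal regularization parameter. We ask how much it can lose to an oracle that tunes it using the true matrix, and whether another estimator can lose less. We consider $n$ Gaussian observations in dimension $d$, a bounded condition number, at most $k$ nonzero entries per row with $k^2\log d=o(n)$, and parameters $t\sqrt{\log d/n}$ with $t$ in a fixed compact interval above 2. In the Frobenius and matrix $L_1$ norms, the loss is a constant factor. In the spectral norm, the symmetrized TIGER loses at most a factor of order $\sqrt k$.

Our main result is a spectral norm lower bound for $\log d\le k=o(\sqrt n/\log d)$. In this range, if the oracle tunes each column separately and $k\le d^{1/2-\varepsilon}$, then every estimator loses order $\sqrt k$ on some model. Order $k^2n$ observations are then necessary and sufficient to reduce the loss to a constant. If the oracle has $G$ parameters and the estimator has $N\ge n$ additional observations, the best possible factor has order $1+(n\min\{k^2,G/\log d\}/N)^{1/4}$, provided $G\le k^2$ or $G\ge k^2d^{\varepsilon}$. For the remaining $G$, our bounds differ by at most a factor of order $(\log d)^{1/4}$.

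## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from $N_d(0,\Sigma)$. The zeros of $\Theta:=\Sigma^{-1}$ are the missing edges of the conditional independence graph. We wish to estimate $\Theta$ when its condition number is bounded and each row has at most $k$ nonzero entries.

Many procedures work one column at a time, among them the neighborhood Lasso (Meinshausen and Bühlmann, 2006), the graphical Dantzig selector (Yuan, 2010) and CLIME (Cai et al., 2011). Each column has a regularization parameter whose theoretical value involves unknown quantities. The TIGER of Liu and Wang (2012) removes this difficulty by using the SQRT-Lasso (Belloni et al., 2011), as does the closely related estimator of Sun and Zhang (2013). One universal parameter then yields the rate $k\|\Theta\|_2\sqrt{\log d/n}$. Cai et al. (2016) give matching minimax lower bounds over a wide range of $(n,d,k)$.

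Minimax optimality says that tuning cannot improve the worst case rate. It does not say how much tuning could gain on a given model. Liu and Wang examine this numerically, by plotting the Frobenius error along the regularization path and by tabulating the errors under oracle tuning. We study the same comparison theoretically. Our oracle knows $\Theta$ and chooses parameters $t\sqrt{\log d/n}$ with $t\in[t_0,t_1]$, where $2<t_0<t_1$ are fixed. We assume $k^2\log d=o(n)$.

We first show that the TIGER is tuning-insensitive in the Frobenius and matrix $L_1$ norms. Every choice of parameters in this range is within a constant factor of the best, even if the oracle tunes each column separately. In the spectral norm, the corresponding factor for the symmetrized TIGER is $O(\sqrt k)$.

We then ask whether any estimator can do better. Let the oracle choose one parameter for each of $G$ groups of columns, and give the estimator $N\ge n$ additional observations. Let $\mathcal P$ be the smallest factor within which an estimator can be guaranteed to match the spectral error of the oracle. If $\log d\le k=o(\sqrt n/\log d)$, and either $G\le k^2$ or $G\ge k^2d^\varepsilon$ for a fixed $\varepsilon>0$, we prove that

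$$
\mathcal P\asymp 1+\Big(\frac nN\min\Big\{k^2,\frac G{\log d}\Big\}\Big)^{1/4}. \tag{1}
$$

For $G=d$, $N=n$ and $k\le d^{1/2-\varepsilon}$, this is $\sqrt k$. Being tuning-free therefore has a polynomial price, and the untuned TIGER pays the smallest possible price up to a constant.

The lower bound comes from the two biases of $\ell_1$ regularization: it shrinks strong edges and deletes weak ones. We construct models in which these biases cancel in the spectral norm when each column receives the right amount of shrinkage. That amount depends on the total weight of the weak edges in the column, which the data do not reveal.

Section 2 defines the oracle and the price. Section 3 describes the hard models and an estimator attaining (1). Section 4 states the results and compares them with earlier work. All proofs are in the appendix.

## 2 Background

### 2.1 Notations

For a matrix $M$, we write $M_{*j}$ for its $j$th column and $\|M\|_1$ for its largest absolute column sum. The spectral, Frobenius and elementwise maximum norms are $\|M\|_2$, $\|M\|_{\mathsf F}$ and $\|M\|_{\max}$. The entrywise product is $\circ$, the identity matrix is $\mathbf I$, and the vector of ones is $\mathbf 1$. We put

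$$\nu:=\sqrt{\log d/n}.$$

The class $\mathcal M(\xi,k)$ consists of the positive definite $d\times d$ matrices with condition number at most $\xi$ and at most $k$ nonzero entries per row. Positive constants $c,C$ depend only on $\xi,t_0,t_1$ and may change between occurrences.

### 2.2 The TIGER with Column-Specific Tuning

Let $X$ be the $n\times d$ data matrix, $\widehat\Sigma:=X^TX/n$, and $D:=\operatorname{diag}(D_1,\dots,D_d)$ with $D_l:=\widehat\Sigma_{ll}^{1/2}$. In the original scale of the variables, column $j$ of the TIGER with parameter $t\nu$ is given by

$$
\widehat\alpha:=\operatorname*{argmin}_{\beta\in\mathbb R^d:\ \beta_j=0}\Big\{\frac{\|X(e_j-\beta)\|_2}{\sqrt n}+t\nu\|D\beta\|_1\Big\},\qquad
\widehat\sigma:=\frac{\|X(e_j-\widehat\alpha)\|_2}{\sqrt n},\qquad
\widehat\Theta_{*j}(t):=\frac{e_j-\widehat\alpha}{\widehat\sigma^2}. \tag{2}
$$

The analysis of Liu and Wang covers $t>2$. Their theoretical choice $\zeta=1$ corresponds to $t=\pi/\sqrt2$.

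For $\mathbf t\in[t_0,t_1]^d$, let $\widehat\Theta(\mathbf t)$ be the matrix whose $j$th column uses the parameter $\mathbf t_j\nu$. All our spectral norm statements concern the symmetrized estimator

$$
\widetilde\Theta_{jl}(\mathbf t):=\operatorname{median}\{0,\widehat\Theta_{jl}(\mathbf t),\widehat\Theta_{lj}(\mathbf t)\}.
$$

When the two entries have the same sign, this keeps the one of smaller magnitude, as in Cai et al. (2011). Otherwise it returns zero. We will show that these estimators are uniquely defined with probability tending to one. Any convention may be used on the remaining event.

### 2.3 Oracle Tuning and Its Price

Fix any partition of the columns into $G$ nonempty groups. Let $\mathcal T$ be the set of $\mathbf t\in[t_0,t_1]^d$ that are constant on each group. The oracle error is

$$
\mathrm{Opt}:=\inf_{\mathbf t\in\mathcal T}\|\widetilde\Theta(\mathbf t)-\Theta\|_2 .
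$$

Thus $G=1$ means one common parameter, and $G=d$ means one parameter per column.

The competitor sees the same $n$ observations and an independent second sample of size $N\ge n$. It may be any estimator $\check\Theta$, with no restriction on its form or running time. The *price* is

$$
\mathcal P:=\inf\Big\{\rho\ge1:\ \text{some }\check\Theta\text{ satisfies }\inf_{\Theta\in\mathcal M(\xi,k)}\mathbb P_\Theta\big(\|\check\Theta-\Theta\|_2\le\rho\,\mathrm{Opt}\big)\ge\tfrac34\Big\}.
$$

Our upper and lower bounds involve, respectively,

$$
\phi:=\Big(\frac nN\min\Big\{k^2,\frac G{\log d}\Big\}\Big)^{1/4},\qquad
\psi:=\Big(\frac nN\cdot\frac{k^2\log(1+G/k^2)}{\log d}\Big)^{1/4}.
$$

## 3 Method

### 3.1 Models in Which Shrinkage Cancels Deletion

Put $\gamma:=(2+t_0)/2$. Fix $c_0>0$ so small that

$$
2c_0t_1<t_0-\gamma\qquad\text{and}\qquad 8c_0^2t_1^2\le10^{-4}. \tag{3}
$$

Let $I$ and $J$ be disjoint sets of $m$ variables each, where $m$ is large and even. For a matrix $B$ indexed by $I\times J$, let $[B]$ be the symmetric $d\times d$ matrix with blocks $B$ and $B^T$ in positions $(I,J)$ and $(J,I)$, and zeros elsewhere. Note that $\|[B]\|_2=\|B\|_2$. We choose $s$, an integer $r$, and $a$ such that

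$$
s:=\min\{k/200,\sqrt m\},\qquad 1\le r\le2c_0s,\qquad a:=r\nu/s. \tag{4}
$$

The *strong edges* are given by a fixed zero-one matrix $A$ whose row and column sums all equal $r$, and which satisfies

$$
\|A-(r/m)\mathbf 1\mathbf 1^T\|_2\le C\sqrt r. \tag{5}
$$

The *weak edges* are given by a matrix $H$ with independent Bernoulli$(s/m)$ entries. For $\tau\in[t_0,t_1]^J$ we define

$$
\Theta(\tau,H):=\mathbf I-[B],\qquad B:=2t_1\nu A-aH\operatorname{diag}(\tau). \tag{6}
$$

In column $j\in J$, the TIGER shrinks $r$ strong coefficients by about $\mathbf t_j\nu$ each. It also deletes about $s$ weak coefficients of the opposite sign, whose total weight is about $sa\tau_j=r\nu\tau_j$. Both graphs are expanders, so the two biases are close to rank one matrices, and these cancel when $\mathbf t_J=\tau$.

### 3.2 An Estimator That Attains the Price

Let $K_j$ be the largest number of nonzero coefficients of $\widehat\alpha$ in (2) as $t$ ranges over $[t_0,t_1]$, and let $K:=\max_jK_j$. These quantities depend only on the first sample.

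**Step 1.** If $K\le\phi^2$, return $\widetilde\Theta(t_0\mathbf 1)$.

**Step 2.** Otherwise, if $G>k^2\log d$, return the symmetrized TIGER computed from the second sample with parameter $t_0\sqrt{\log d/N}$.

**Step 3.** Otherwise, let each group parameter range over $M:=\lceil K/\phi^2\rceil$ equally spaced points from $t_0$ to $t_1$. This gives candidates $\Omega_1,\dots,\Omega_{M^G}$ of the form $\widetilde\Theta(\mathbf t)$. For each pair, take a unit eigenvector of $\Omega_i^{-1}-\Omega_{i'}^{-1}$ whose eigenvalue has the largest modulus, and let $\mathcal U$ be the set of these vectors. With $\widehat\Sigma'$ the covariance matrix of the second sample, return the candidate minimizing

$$
\max_{u\in\mathcal U}|u^T(\Omega_i^{-1}-\widehat\Sigma')u|.
$$

Step 3 is the minimum distance rule of Yatracos (1985) and Devroye and Lugosi (2001), applied to quadratic forms. Its cost is exponential in $G$.

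## 4 Theoretical Properties

The quantities $d,k,G,N$ may depend on $n$. We use three assumptions:

(A1) $\xi>1$ and $2<t_0<t_1$ are fixed, and $\Theta\in\mathcal M(\xi,k)$.

(A2) $d\to\infty$ and $k^2\log d=o(n)$.

(A3) $k\ge\log d$ and $k\log d=o(\sqrt n)$.

The model class and the sparsity condition in (A2) are those of Liu and Wang. Assumption (A3) is needed only for the lower bounds.

### 4.1 Sensitivity of the TIGER

**Theorem 1** (Sensitivity under different norms). *Assume (A1) and (A2). With probability tending to one uniformly in $\Theta$, all $\mathbf t,\mathbf t'\in[t_0,t_1]^d$ satisfy*

$$
\|\widehat\Theta(\mathbf t)-\Theta\|_1\le C\|\widehat\Theta(\mathbf t')-\Theta\|_1,\qquad
\|\widehat\Theta(\mathbf t)-\Theta\|_{\mathsf F}\le C\|\widehat\Theta(\mathbf t')-\Theta\|_{\mathsf F},
$$

$$
\|\widetilde\Theta(\mathbf t)-\Theta\|_2\le\big(1+C\sqrt k\,\|\mathbf t-\mathbf t'\|_\infty\big)\|\widetilde\Theta(\mathbf t')-\Theta\|_2. \tag{7}
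$$

*The Frobenius inequality also holds for $\widetilde\Theta$.*

*Proof.* See Appendix C.1. □

The factor $\sqrt k$ in (7) is attained even with one common parameter. The error curve can have a narrow valley at any prescribed location.

**Theorem 2** (Spectral sensitivity). *Assume (A1)–(A3) and $k\le\sqrt d$. For every $t^\circ\in[t_0,t_1]$ and all large $n$, there are $\Theta\in\mathcal M(\xi,k)$ and $r\asymp k$ such that, with probability at least $0.99$,*

$$
\Big|\,\|\widetilde\Theta(t\mathbf 1)-\Theta\|_2-r\nu|t-t^\circ|\,\Big|\le C\sqrt k\,\nu\qquad\text{for all }t\in[t_0,t_1].
$$

*Proof.* See Appendix C.2. □

### 4.2 The Price for Arbitrary Estimators

**Theorem 3** (Lower bound). *Assume (A1)–(A3). For all large $n$, every partition into $G$ groups and every $N\ge n$, we have $\mathcal P\ge c\psi$.*

*Proof.* See Appendix C.3. □

The models in this proof have unit diagonal and condition number tending to one. The oracle parameters are nonrandom and take only the values $t_0$ and $t_1$. Enlarging the range of the oracle can only decrease its error, so the bound also holds when it may use all positive parameters.

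**Theorem 4** (Upper bound). *Assume (A1) and (A2). With probability tending to one uniformly in $\Theta$, the estimator of Section 3.2 has spectral error at most $C(1+\phi)\,\mathrm{Opt}$. Hence $\mathcal P\le C(1+\phi)$ for large $n$.*

*Proof.* See Appendix C.4. □

**Corollary 5** (The price of being tuning-free). *Assume (A1)–(A3), fix $\varepsilon>0$, and let the implied constants also depend on $\varepsilon$.*

1. *If $G\le k^2$ or $G\ge k^2d^\varepsilon$, then (1) holds. For every $G$, we have $c(1+\phi)(\log d)^{-1/4}\le\mathcal P\le C(1+\phi)$.*
2. *If $G=d$ and $k\le d^{1/2-\varepsilon}$, then $\mathcal P\asymp1+\sqrt k\,(n/N)^{1/4}$. Thus $\mathcal P$ is bounded if and only if $N\gtrsim k^2n$. For $N=n$, the symmetrized TIGER with any fixed $t\in[t_0,t_1]$ attains the optimal order $\sqrt k$.*

*Proof.* The quantity $k^2\log(1+G/k^2)$ is always at least $\min\{G,k^2\}\log2$. It is at least $\varepsilon k^2\log d$ when $G\ge k^2d^\varepsilon$. Combine these facts with $\mathcal P\ge1$, Theorems 3 and 4, and (7). □

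### 4.3 Discussion

The closest lower bounds are the minimax bounds of Cai and Zhou (2012) and Cai et al. (2016). We borrow their strategy of hiding weak entries in many columns and combining the methods of Le Cam and Assouad. The size of our weak entries comes from the theory of sparse testing (Baraud, 2002; Collier et al., 2017). A minimax bound alone says nothing about $\mathcal P$, because the oracle may fail on the same models. The new ingredient is the expander of strong edges, which makes the models easy for the oracle while leaving them hard for every estimator.

Berk et al. (2023) prove local Lipschitz bounds for the SQRT-Lasso solution as a function of its parameter. Bellec (2018) and Berk et al. (2018) show how the risk of $\ell_1$ regularization deteriorates when the parameter is too small, and Bellec also bounds the shrinkage bias from below. Those results concern a single vector in Euclidean or prediction loss, and our Lemma 9 is in the same spirit. The sensitivity in Theorem 2 occurs above the noise level, where the Euclidean error of each individual column is stable up to a constant factor.

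Bickel and Levina (2008) and Liu and Luo (2012) give Frobenius norm guarantees for choosing parameters by validation. Theorem 4 gives a constant factor in the spectral norm when $G=O(\log d)$. Under (A3) and with $N=n$, Corollary 5 shows that this is the exact range for a constant factor among $G\le k^2$. We know of no earlier bound that determines how this factor grows with the number of tuning parameters.

Our upper bounds require $t_0>2$, so they do not cover the empirical default $t=1$ of Liu and Wang. We have not optimized constants, and we do not treat the elementwise sup-norm.

## 5 Conclusions

Under (A1) and (A2), the tuning-insensitivity of the TIGER holds model by model in the Frobenius and matrix $L_1$ norms. In the spectral norm, under (A3) and for $k\le d^{1/2-\varepsilon}$, columnwise oracle tuning can gain a factor of order $\sqrt k$. No estimator can guarantee more than a constant factor of this gain without a sample of larger order. Two questions remain: the exact order of $\mathcal P$ when $G/k^2$ grows more slowly than every power of $d$, and whether (A2) alone suffices for the lower bound.

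## A Appendix: Proofs

All statements below hold for sufficiently large $n$. The estimators are equivariant under a common rescaling of the variables, so we assume that the eigenvalues of $\Sigma$ lie in $[1/\xi,\xi]$. Put $E:=\widehat\Sigma-\Sigma$. Assumption (A2) gives $k\nu\to0$.

### A.1 Preliminaries

We use four published results.

**(F1)** (Vershynin, 2012.) Take $n$ draws from a centered Gaussian law on $\mathbb R^q$ whose covariance has norm at most $C$. If $q+x\le n$, the sample covariance has spectral error at most $C\sqrt{(q+x)/n}$ with probability at least $1-2e^{-x}$.

**(F2)** (Chen et al., 2012, Theorem 1.1.) If $W$ is a fixed symmetric $d\times d$ matrix and $d\ge3$, then

$$
\mathbb E\|W\circ E\|_2\le C\|\Sigma\|_2\Big(\nu\max_j\|W_{*j}\|_2+\nu^2\|W\|_2\log(nd)\Big).
$$

**(F3)** (Cook et al., 2018, Theorem 1.1.) For large even $m$ and $1\le r\le m^{2/3}$, the adjacency matrix of a uniform random $r$-regular simple graph on $m$ vertices satisfies (5) with probability at least $1-1/m$. In particular, the matrix $A$ of Section 3.1 exists.

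**(F4)** (Seginer, 2000.) For a matrix with independent, identically distributed, centered entries, the expected spectral norm is at most $C$ times the expected maximum Euclidean norm of its rows and columns.

When a column $j$ is fixed, we suppress it from the notation and write

$$
\alpha:=e_j-\frac{\Theta_{*j}}{\Theta_{jj}},\qquad \sigma^2:=\frac1{\Theta_{jj}},\qquad
\epsilon:=X(e_j-\alpha),\qquad \bar\sigma:=\frac{\|\epsilon\|_2}{\sqrt n},\qquad w:=\frac{X^T\epsilon}n .
$$

Then $\alpha_j=0$, $\|\alpha\|_2\le C$ and $\sigma\asymp1$. The vector $\epsilon\sim N(0,\sigma^2\mathbf I)$ is independent of the other columns of $X$.

### A.2 Technical Lemmas

**Lemma 6.** *Let $\mathcal E$ be the event that $\|E\|_{\max}\le C\nu$ and that, for every column $j$,*

$$
|\bar\sigma^2-\sigma^2|\le C\nu,\qquad |w_l|\le\gamma\nu\sigma D_l\quad(l\ne j).
$$

*Under (A1) and (A2), $\mathbb P(\mathcal E)\to1$ uniformly in $\Theta$. On $\mathcal E$,*

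$$
v^T\widehat\Sigma v\asymp\|v\|_2^2\qquad\text{whenever }\|v\|_1\le C\sqrt k\|v\|_2. \tag{8}
$$

*Proof.* The bounds on $E$ and $\bar\sigma$ follow from (F1) with $q\le2$ and $x=3\log d$, and a union bound. Given the columns other than $j$, we have $w_l\sim N(0,\sigma^2D_l^2/n)$. The bounds on $w$ therefore fail with probability at most $2d^{2-\gamma^2/2}\to0$. Finally, $|v^TEv|\le C\nu\|v\|_1^2\le Ck\nu\|v\|_2^2$ gives (8). □

**Lemma 7.** *Let $V$ be symmetric with at most $q$ nonzero entries per row. Suppose $|V_{jl}|\le|R_{jl}|+|R_{lj}|$, where every column of $R$ has Euclidean norm at most $b$. Then $\|V\|_2\le2b\sqrt q$.*

*Proof.* For a unit vector $u$, two applications of the Cauchy–Schwarz inequality give

$$
|u^TVu|\le2\sum_j|u_j|\sum_{l:V_{lj}\ne0}|R_{lj}||u_l|
\le2b\sum_j|u_j|\Big(\sum_{l:V_{lj}\ne0}u_l^2\Big)^{1/2}\le2b\sqrt q.\qquad\square
$$

We call $H$ *sparse* if all its row and column sums are at most $100s$. We call it *typical* if, in addition,

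$$
\|H-(s/m)\mathbf 1\mathbf 1^T\|_2+\|A\circ H\|_2\le C\sqrt s. \tag{9}
$$

**Lemma 8.** *Suppose $k\ge\log d$ and $m\to\infty$. Then $H$ is sparse with probability tending to one. For a suitable constant in (9), it is typical with probability at least $0.99$.*

*Proof.* By Chernoff's bound, a row or column sum exceeds $x\ge100s$ with probability at most $(es/x)^x\le e^{-3x}$. Since $200s\ge\log m$, the matrix fails to be sparse with probability at most $2m^{-1/2}$. Integrating the same tail shows that the largest sum has expectation at most $100s+1$.

Let $H^\circ:=H-(s/m)\mathbf 1\mathbf 1^T$. The squared norm of a row or column of $H^\circ$ exceeds the corresponding sum of $H$ by at most $s^2/m\le1$. Thus (F4) gives $\mathbb E\|H^\circ\|_2\le C\sqrt s$.

The matrix $A\circ H^\circ$ is the conditional expectation of $H^\circ$ given the entries on the support of $A$. By Jensen's inequality,

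$$
\mathbb E\|A\circ H\|_2\le\mathbb E\|H^\circ\|_2+rs/m\le C\sqrt s.
$$

Markov's inequality completes the proof. □

## B Main Lemmas

### B.1 Analyzing One Column Along the Path

**Lemma 9.** *Assume (A1) and (A2). On $\mathcal E$, problem (2) has a unique solution for every $j$ and $t\in[t_0,t_1]$. Moreover:*

(a) *$K_j\le Ck$, $\|\widehat\alpha-\alpha\|_1\le Ck\nu$, $|\widehat\sigma-\sigma|\le C\nu$, and $\|\widehat\Theta_{*j}(t)-\Theta_{*j}\|_2\le C\sqrt k\,\nu$.*

(b) *For $t,t'\in[t_0,t_1]$, we have $\|\widehat\Theta_{*j}(t)-\widehat\Theta_{*j}(t')\|_2\le C\sqrt{K_j}\,\nu|t-t'|$.*

(c) *Let $y_j=\widehat\Theta_{jj}(t)$, and let $y_l$ lie between $0$ and $\widehat\Theta_{lj}(t)$ for $l\ne j$. Then*

$$
\|y-\Theta_{*j}\|_2\ge c\sqrt{K_j}\,\nu,\qquad\|y-\Theta_{*j}\|_1\ge cK_j\nu .
$$

*Proof.* Take any solution. Let $h:=\widehat\alpha-\alpha$, and let $S$ and $\widehat S$ be the supports of $\alpha$ and $\widehat\alpha$. Fix $\delta>0$ with $\gamma<(1-\delta)t_0$.

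*Basic bounds.* The Cauchy–Schwarz inequality gives $\widehat\sigma\ge\bar\sigma-w^Th/\bar\sigma$. Together with the optimality of $\widehat\alpha$, this yields

$$
-(1-\delta)t\nu\|Dh\|_1\le\widehat\sigma-\bar\sigma\le t\nu\big(2\|(Dh)_S\|_1-\|Dh\|_1\big).
$$

Hence $\|h\|_1\le C\sqrt k\|h\|_2$ and $|\widehat\sigma-\bar\sigma|\le C\nu\|h\|_1$. By (8),

$$
c\|h\|_2^2\le h^T\widehat\Sigma h=\widehat\sigma^2-\bar\sigma^2+2w^Th\le C\sqrt k\,\nu\|h\|_2+Ck\nu^2\|h\|_2^2 .
$$

So $\|h\|_2\le C\sqrt k\,\nu$, $\|h\|_1\le Ck\nu$ and $|\widehat\sigma-\sigma|\le C\nu$. This proves (a), apart from the bound on $K_j$.

*Size of the support.* Put $\mu:=t\nu\widehat\sigma$. The optimality conditions provide a subgradient $z$ of $\|\cdot\|_1$ at $\widehat\alpha$ such that

$$
g_l:=-(\widehat\Sigma h)_l=\mu D_lz_l-w_l\qquad(l\ne j). \tag{10}
$$

Since $|w_l|\le(1-\delta)\mu D_l$, we have $|g_l|\le C\nu$. For $l\in\widehat S$, the number $g_l$ has the sign of $\widehat\alpha_l$ and satisfies $|g_l|\ge c\nu$. Also,

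$$
\|Eh\|_\infty\le C\sqrt k\,\nu\|h\|_2=o(\nu). \tag{11}
$$

Therefore $|(\Sigma h)_l|\ge c\nu$ on $\widehat S$, and

$$
|\widehat S|\nu^2\le C\|h\|_2^2\le Ck\nu^2. \tag{12}
$$

This completes (a).

*Dependence on $t$.* Mark a solution at $t'$ with primes. Put $v:=\widehat\alpha-\widehat\alpha'$ and $q:=(|\widehat S|+|\widehat S'|)^{1/2}$. By (8), (10) and the subgradient inequality,

$$
c\|v\|_2^2\le v^T\widehat\Sigma v=\mu'v^TDz'-\mu v^TDz
\le(\mu'-\mu)\big(\|D\widehat\alpha\|_1-\|D\widehat\alpha'\|_1\big)\le Cq|\mu-\mu'|\|v\|_2 .
$$

Next, $|\widehat\sigma-\widehat\sigma'|\le\|Xv\|_2/\sqrt n\le C\|v\|_2$, so $|\mu-\mu'|\le C\nu(|t-t'|+\|v\|_2)$. Since $q\nu\to0$, we obtain

$$
\|v\|_2+|\widehat\sigma-\widehat\sigma'|\le Cq\nu|t-t'|.
$$

This gives (b), and the case $t=t'$ gives uniqueness.

With (12), it also gives $\|h-h'\|_2\le C|t-t'|(\|h\|_2+\|h'\|_2)$. Thus $\|h'\|_2\le3\|h\|_2$ whenever $|t-t'|\le1/(2C)$. A bounded number of such steps joins any two points of $[t_0,t_1]$. Applying (12) where the support is largest, we conclude that

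$$
\sqrt{K_j}\,\nu\le C\|h\|_2\qquad\text{for every }t\in[t_0,t_1]. \tag{13}
$$

*Lower bounds on the error.* Let $U$ be the set of $l\in S$ for which $\widehat\alpha_l$ lies between $0$ and $\alpha_l$, endpoints included. For $l\notin U$ with $l\ne j$, either $h_l=0$, or $h_l$ and $g_l$ both have the sign of $\widehat\alpha_l$. Hence

$$
c\|h\|_2^2\le-\sum_{l\ne j}h_lg_l\le\sum_{l\in U}|h_l||g_l| .
$$

By (11) and $|U|\le k$, we have $\|g_U\|_2\le C\|h\|_2$. Combining this bound and $|g_l|\le C\nu$ with (13) gives

$$
\|h_U\|_2\ge c\sqrt{K_j}\,\nu,\qquad\|h_U\|_1\ge cK_j\nu. \tag{14}
$$

Put $\Delta:=y-\Theta_{*j}$. For $l\in U$, the number $-y_l/y_j$ lies between $0$ and $\widehat\alpha_l$. Therefore

$$
|h_l|\le|y_l/y_j+\alpha_l|=|\Delta_l+\Delta_j\alpha_l|/y_j. \tag{15}
$$

So $\|h_U\|_2\le C\|\Delta\|_2$, which proves the first bound in (c).

For $l\in U\setminus\widehat S$ we have $y_l=0$ and $|h_l|=|\alpha_l|\le C|\Delta_l|$. On $U\cap\widehat S$ we use (15), together with $|\Delta_j|\le C\nu$ and $\|\alpha_{\widehat S}\|_1\le C\sqrt{K_j}$. We obtain

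$$
\|h_U\|_1\le C\|\Delta\|_1+C\sqrt{K_j}\,\nu\le C\|\Delta\|_1,
$$

where the last step uses the first bound in (c). Now (14) gives the second bound. □

### B.2 Analyzing the Oracle on the Hard Models

For the rest of Appendix B, assume (A1)–(A3) and $m\to\infty$. If $H$ is sparse, then (4) and (6) give

$$
\|[B]\|_{\max}\le C\nu,\qquad\|[B]\|_1\le Cr\nu\to0,\qquad\max_j\|[B]_{*j}\|_2\le C\sqrt r\,\nu. \tag{16}
$$

Here we used $a\sqrt s\le\sqrt r\,\nu$. Each row of $\Theta=\Theta(\tau,H)$ has at most $1+101s\le k$ nonzero entries. Thus $\Theta\in\mathcal M(\xi,k)$ and $\|\Sigma\|_1\le2$. The identity $\Sigma-\mathbf I=\Sigma[B]$ then gives $\|\Sigma-\mathbf I\|_{\max}\le C\nu$. In column $j$ we have $\sigma=1$ and $\alpha=[B]_{*j}$.

If $H$ is typical, then (5) and (9) also give

$$
B=\frac{r\nu}m\mathbf 1(2t_1\mathbf 1-\tau)^T+B^\circ,\qquad\|B^\circ\|_2\le C\sqrt r\,\nu. \tag{17}
$$

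The rows and columns of the first term have norm at most $Cr\nu/\sqrt m\le C\nu$. Hence every $v\in\mathbb R^d$ satisfies

$$
\|[B]v\|_2\le C\nu\|v\|_1+C\sqrt r\,\nu\|v\|_2. \tag{18}
$$

**Lemma 10.** *Fix a typical $H$ and $\tau\in[t_0,t_1]^J$. With probability at least $0.99$, every $\mathbf t\in[t_0,t_1]^d$ with $\max_{i\in I}\mathbf t_i\le\min_{j\in J}\mathbf t_j$ satisfies*

$$
\Big|\,\|\widetilde\Theta(\mathbf t)-\Theta\|_2-\frac{r\nu}{\sqrt m}\|\mathbf t_J-\tau\|_2\Big|\le C\sqrt r\,\nu .
$$

*Proof.* Let $T_j$ be the support of column $j$ of $[A]$. It is nonrandom and has at most $r$ elements. Assumption (A3) implies $r\nu^2=o(n^{-1/2})$ and $\log^2(nd)=o(\sqrt n)$, so $\sqrt r\,\nu\log(nd)\to0$. By (F1), (F2) and Markov's inequality, with probability at least $0.99$ the event $\mathcal E$ holds together with

$$
\max_j\|E_{T_j,T_j}\|_2\le C\sqrt r\,\nu,\qquad\|[A]\circ E\|_2\le C\sqrt r\,\nu. \tag{19}
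$$

We work on this event.

*The selected edges.* Fix $j$ and rewrite (10) as

$$
\widehat\alpha_l+\mu D_lz_l=\alpha_l+w_l+\big((\mathbf I-\widehat\Sigma)h\big)_l. \tag{20}
$$

By Lemma 9(a), the last term is $O(k\nu^2)=o(\nu)$, and $\mu D_l=\mathbf t_j\nu+O(\nu^2)$. Also $|w_l|\le(\gamma+o(1))\nu$. A weak edge contributes at most $2c_0t_1\nu$ in absolute value to $\alpha_l$.

By (3), the right side of (20) therefore has modulus less than $\mu D_l$ when $l\notin T_j$, and exceeds $\mu D_l$ when $l\in T_j$. So $\widehat\alpha$ is positive on $T_j$ and zero elsewhere, with entries of size $O(\nu)$. By (16),

$$
\|h\|_1\le Cr\nu,\qquad\|h\|_2+\|\widehat\alpha\|_2\le C\sqrt r\,\nu .
$$

*The selected coefficients.* For $l\ne j$ we have $w_l=E_{lj}-(E\alpha)_l$. Thus, for $l\in T_j$, equation (20) becomes

$$
\widehat\alpha_l=\alpha_l+E_{lj}-\mu D_l-(\Sigma[B]h)_l-(E\widehat\alpha)_l .
$$

By (18) and (19), the last two terms have Euclidean norm at most $Cr\nu^2$ on $T_j$. Dividing by $\widehat\sigma^2=1+O(\nu)$ gives

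$$
-\widehat\Theta_{lj}=[B]_{lj}+E_{lj}-\mathbf t_j\nu+R_{lj}\quad(l\in T_j),\qquad\widehat\Theta_{jj}=1+R_{jj},
$$

where each column of $R$ has Euclidean norm at most $C\nu$.

*Symmetrization.* On a strong edge both estimates are negative, so the median keeps the one of smaller magnitude. The assumption on $\mathbf t$ then gives

$$
\widetilde\Theta(\mathbf t)-\Theta=\big[\nu A\operatorname{diag}(\mathbf t_J)-a(H-A\circ H)\operatorname{diag}(\tau)\big]-[A]\circ E+V .
$$

Here $V$ is symmetric, has at most $r+1$ nonzero entries per row, and satisfies $|V_{jl}|\le|R_{jl}|+|R_{lj}|$. Lemma 7 gives $\|V\|_2\le C\sqrt r\,\nu$.

By (5), (9) and (19), the whole right side is within $C\sqrt r\,\nu$ in spectral norm of $[(r\nu/m)\mathbf 1(\mathbf t_J-\tau)^T]$. This matrix has norm $r\nu\|\mathbf t_J-\tau\|_2/\sqrt m$. □

### B.3 Analyzing the Information About the Oracle Parameters

**Lemma 11.** *Put $L:=\log(1+m/s^2)$ and suppose $a\le c_0\sqrt{L/N}$. Draw $\tau$ uniformly from $\{t_0,t_1\}^J$, independently of $H$. Draw $n+N$ Gaussian observations with precision matrix $\Theta(\tau,H)$ if $H$ is sparse, and with precision matrix $\mathbf I$ otherwise. Then, for each $j\in J$, every test for $\tau_j$ errs with probability at least $7/16$.*

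*Proof.* Condition on the other coordinates of $\tau$ and the other columns of $H$. Call the remaining column $\eta$ *admissible* if it makes $H$ sparse, and let $\omega$ be the conditional probability that it is not. Lemma 8 gives $\mathbb E\omega\to0$.

We show that the conditional laws of the data under $\tau_j=t_0$ and $\tau_j=t_1$ are within $0.12+2\omega+o(1)$ in total variation. Averaging then bounds the error probability below by $0.44-o(1)$, as required. We may assume $\omega<1$, so that $\eta=0$ is admissible.

*Reduction to regression.* Fix $\tau_j$ and put $b:=2t_1\nu A_{*j}$. Put $f:=-a\tau_j\eta$ if $\eta$ is admissible, and $f:=0$ otherwise. Extend both vectors by zeros to $\mathbb R^{d-1}$. We have $N\|f\|_2^2\le CsL$ and $\|b\|_2^2+\|f\|_2^2\le Cr\nu^2$, and (A3) gives

$$
sL\cdot r\nu^2\le Ck^2\log^2d/n\to0. \tag{21}
$$

Let $Y$ consist of all variables except the $j$th. For admissible $\eta$, the vector $Y$ has precision matrix $\Theta_{\setminus j,\setminus j}-(b+f)(b+f)^T$. Given $Y$, the $j$th variable has law $N((b+f)^TY,1)$.

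Let $\Gamma:=(\Theta_{\setminus j,\setminus j}-bb^T)^{-1}$. This is the covariance of $Y$ when $\eta=0$, so $\|\Gamma\|_1\le2$. Let $Q_f$ be the law of $n+N$ observations with the same conditional law for the $j$th variable, but with $Y\sim N(0,\Gamma)$. Note that $Q_0$ does not depend on $\tau_j$.

The two precision matrices for $Y$ have eigenvalues in $[1/2,2]$. They differ by at most $2\|b\|_2\|f\|_2+\|f\|_2^2$ in Frobenius norm. The Kullback–Leibler divergence between the true law and $Q_f$ is therefore at most

$$
CN\|f\|_2^2\big(\|b\|_2^2+\|f\|_2^2\big)=o(1),
$$

by (21). By Pinsker's inequality, the true mixture over $\eta$ is within $\omega+o(1)$ of $\mathbb E_\eta Q_f$ in total variation.

*The second moment.* Let $(\eta',f')$ be an independent copy of $(\eta,f)$. Gaussian integration gives

$$
\int\frac{dQ_f\,dQ_{f'}}{dQ_0}
=\Big(\mathbb E\,e^{(f^TY)(f'^TY)}\Big)^{n+N}
=\Big((1-f^T\Gamma f')^2-(f^T\Gamma f)(f'^T\Gamma f')\Big)^{-(n+N)/2}.
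$$

Since $n\le N$, (21) shows that this is at most $\exp(4N|f^T\Gamma f'|+o(1))$. It equals one when $\eta'$ is not admissible.

For admissible $\eta'$, put $y_i:=\frac12\sum_{l\in I}|\Gamma_{il}|\eta'_l$ for $i\in I$. Then $0\le y_i\le1$ and $\sum_iy_i\le100s$. By (3),

$$
4N|f^T\Gamma f'|\le\beta\,\eta^Ty,\qquad\beta:=8Na^2t_1^2\le10^{-4}L .
$$

Convexity gives $e^{\beta y_i}-1\le y_i(e^\beta-1)$, and concavity gives $e^\beta\le(1+m/s^2)^{10^{-4}}\le1+10^{-4}m/s^2$. Therefore

$$
\mathbb E_\eta e^{\beta\eta^Ty}=\prod_{i\in I}\Big(1+\frac sm(e^{\beta y_i}-1)\Big)\le\exp\Big(\frac{100s^2}m(e^\beta-1)\Big)\le e^{0.01}.
$$

Thus $\chi^2(\mathbb E_\eta Q_f,Q_0)\le e^{0.01}-1+o(1)$, and the total variation distance between these two laws is at most $0.06$. This holds for both values of $\tau_j$, so the triangle inequality completes the proof. □

## C Proof of the Main Theorems

### C.1 Proof of Theorem 1

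Work on $\mathcal E$. Column $j$ of $\widehat\Theta(\mathbf t)-\widehat\Theta(\mathbf t')$ has at most $2K_j+1$ nonzero entries, and it vanishes if $K_j=0$. By Lemma 9(b), its $\ell_2$ and $\ell_1$ norms are at most $C\sqrt{K_j}\,\nu$ and $CK_j\nu$. Lemma 9(c) and the triangle inequality give both claims about $\widehat\Theta$.

The median changes by at most the largest change in its arguments. Hence

$$
\|\widetilde\Theta(\mathbf t)-\widetilde\Theta(\mathbf t')\|_{\mathsf F}^2\le C\nu^2\sum_jK_j.
$$

Lemma 9(c) also applies to the columns of $\widetilde\Theta(\mathbf t')$, which gives the Frobenius claim for $\widetilde\Theta$.

The same property of the median, with Lemmas 7 and 9, gives

$$
\|\widetilde\Theta(\mathbf t)-\widetilde\Theta(\mathbf t')\|_2\le CK\nu\|\mathbf t-\mathbf t'\|_\infty,\qquad
c\sqrt K\,\nu\le\|\widetilde\Theta(\mathbf t)-\Theta\|_2\le Ck\nu. \tag{22}
$$

Since $K\le Ck$, inequality (7) follows. □

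### C.2 Proof of Theorem 2

Take $m=2\lfloor d/4\rfloor$. Since $k\le\sqrt d$, we have $s=k/200$. Take $r=\lfloor c_0s\rfloor\asymp k$ and $\tau=t^\circ\mathbf 1$, and fix a typical $H$, which exists by Lemma 8. Lemma 10 with $\mathbf t=t\mathbf 1$ gives the result. □

### C.3 Proof of Theorem 3

Since $\mathcal P\ge1$, we may assume that $\psi$ exceeds a large constant. Then $G\ge\psi^4\log d\to\infty$. Take $m=2\lfloor G/4\rfloor$, and choose the $2m$ elements of $I\cup J$ from $2m$ different groups. With $s$ as in (4) and $L$ as in Lemma 11, put

$$
r:=\big\lfloor c_0s\sqrt{L/N}\big/\nu\big\rfloor .
$$

Then $a\le c_0\sqrt{L/N}$. Since $N\ge n$ and $L\le4\log d$, we also have $r\le2c_0s$. For either possible value of $s$, we have $s^2L\ge ck^2\log(1+G/k^2)$. Hence $r\ge c\psi^2$, and in particular $r$ exceeds a large constant.

Generate $\tau$, $H$ and the data as in Lemma 11.

*The oracle.* Give the group containing $j\in J$ the parameter $\tau_j$, and give all other groups $t_0$. By Lemmas 8 and 10, with probability at least $0.98$ the matrix $H$ is typical and

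$$
\mathrm{Opt}\le C\sqrt r\,\nu. \tag{23}
$$

*An arbitrary estimator.* Given $\check\Theta$, define

$$
\check\tau:=2t_1\mathbf 1+(r\nu)^{-1}(\check\Theta_{I,J})^T\mathbf 1 .
$$

For typical $H$, equation (17) implies

$$
\|\check\tau-\tau\|_2\le\frac{\sqrt m}{r\nu}\big(\|\check\Theta-\Theta\|_2+C\sqrt r\,\nu\big). \tag{24}
$$

Round each coordinate of $\check\tau$ to the nearer of $t_0$ and $t_1$, and let $F$ be the fraction of wrong coordinates. Lemma 11 gives $\mathbb EF\ge7/16$. Since $F\le1$, it follows that $\mathbb P(F\ge1/8)\ge5/14$. On this event, $\|\check\tau-\tau\|_2\ge\sqrt{m/8}\,(t_1-t_0)/2$. If $H$ is also typical, then (24) and the size of $r$ give

$$
\|\check\Theta-\Theta\|_2\ge cr\nu. \tag{25}
$$

With probability at least $5/14-0.02>1/3$, the matrix $H$ is typical and both (23) and (25) hold. So there are a fixed $\tau$ and a fixed typical $H$ for which both hold with probability greater than $1/3$. The matrix $\Theta(\tau,H)$ belongs to $\mathcal M(\xi,k)$. Since $\check\Theta$ was arbitrary, $\mathcal P\ge c\sqrt r\ge c\psi$. □

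### C.4 Proof of Theorem 4

Condition on a first sample in $\mathcal E$. By (22), $\mathrm{Opt}\ge c\sqrt K\,\nu$.

In Step 1, the error is at most $\mathrm{Opt}+CK\nu\le(1+C\sqrt K)\mathrm{Opt}\le(1+C\phi)\mathrm{Opt}$.

In the other two steps we have $K>\phi^2$. Thus $K\ge1$, and

$$
\phi^2\nu\le\phi\sqrt K\,\nu\le C\phi\,\mathrm{Opt}. \tag{26}
$$

In Step 2, apply (22) to the second sample. With probability tending to one, the error is at most $Ck\sqrt{\log d/N}=C\phi^2\nu$, and (26) applies.

In Step 3 we have $G/N=\phi^4\nu^2$. By (22), some candidate $\Omega$ has error at most

$$
\mathrm{Opt}+CK\nu/M\le\mathrm{Opt}+C\phi^2\nu.
$$

All candidates are within $Ck\nu=o(1)$ of $\Theta$. They are therefore invertible, with $\|\Omega_i^{-1}-\Sigma\|_2\asymp\|\Omega_i-\Theta\|_2$.

Put $x:=2G\log M+\log d$. Since $\log M\le K/\phi^2$ and $\phi^2<K\le Ck$,

$$
x/N\le2\phi^2K\nu^2+\nu^2\to0 .
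$$

The set $\mathcal U$ has at most $M^{2G}$ elements and is fixed by the first sample. By (F1) and a union bound, with probability at least $1-2/d$,

$$
\kappa:=\max_{u\in\mathcal U}|u^T(\widehat\Sigma'-\Sigma)u|\le C\sqrt{x/N}\le C(1+\phi)\sqrt K\,\nu\le C(1+\phi)\mathrm{Opt}.
$$

Let $\check\Theta$ be the selected candidate. The definitions of $\mathcal U$ and of the selection rule give

$$
\|\check\Theta^{-1}-\Omega^{-1}\|_2\le2\max_{u\in\mathcal U}|u^T(\Omega^{-1}-\widehat\Sigma')u|\le2\|\Omega^{-1}-\Sigma\|_2+2\kappa .
$$

Hence $\|\check\Theta-\Theta\|_2\le C\|\Omega-\Theta\|_2+C\kappa\le C(1+\phi)\mathrm{Opt}$, by (26). □
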